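\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathrm i}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cN}{\mathcal N}
\newcommand{\bW}{\mathbb W}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\He}{He}

\title{Excited Equilibria in Ergodic Linear-Quadratic Games:\\
Non-Quadratic Solutions of the Master Equations\\ and Quantized Ergodic Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

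\begin{document}
\maketitle

\begin{abstract}
We ask whether a solution of the Master equations of a two-player ergodic Linear-Quadratic-Gaussian game must have a quadratic kernel if it is linear in the measure and stabilizes the state. The answer is no. We consider a class of games with nondegenerate additive noise in which the players pull one linear functional of the state in opposite directions, with comparable strengths of order $\theta$. For each $n\ge1$ and all large $\theta$ we construct a real-analytic, non-affine, stabilizing Nash equilibrium. Its ergodic constants exceed those of the affine equilibrium by $n\omega+O(\theta^{-1/2})$, for an explicit positive vector $\omega$. Under a balance condition, which symmetric games satisfy, and for large $\theta$, these are the only further stabilizing solutions of the same form with bounded excess cost. If both players pay for both efforts, the scalar game is solved completely at every noise level. Its stabilizing solutions that are linear in the measure correspond to the zero-free eigenfunctions of a complex harmonic oscillator, and there are infinitely many unless the two costs coincide.
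\end{abstract}

\section{Introduction}\label{sec:intro}

Nonzero-sum stochastic differential games with long-run average costs lead to systems of ergodic Hamilton-Jacobi-Bellman (HJB) equations \cite{BF95,CF15}. Song, Wang, Xu and Zhu \cite{SWXZ} extend this theory to McKean-Vlasov dynamics, where the system becomes a pair of Master equations for two functions $v_i(\mu)$ and two constants $c_i$. They solve Linear-Quadratic-Gaussian (LQG) examples by polynomials in the measure. In their examples the equations allow several values of $(c_1,c_2)$, and stability of the state singles out one of them.

In \cite[Remark 4]{SWXZ} they consider first-order polynomials $v_i(\mu)=\int\phi_i\,d\mu$ with arbitrary $C^2$ kernels, and restrict $\phi_i$ to be quadratic for tractability. This paper asks what the restriction leaves out. \emph{Can an LQG game have a stabilizing first-order polynomial solution whose kernel is not quadratic, and if so, which ergodic constants occur?}

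A simple model shows the answer. Let $dX_t=\alpha_t\,dt+dW_t$ in $\R^2$, and let player $i$ pay the running cost
\begin{equation}\label{eq:intro}
\tfrac12\Big(\alpha_{i,t}^2+X_{i,t}^2+5\big(X_{1,t}+X_{2,t}+(-1)^i\theta\big)^2\Big).
\end{equation}
There is an affine equilibrium with $c_1=c_2=\frac32+\frac{45}{8}\theta^2$. We prove that for every $n\ge1$ and all large $\theta$ there is also a real-analytic, globally Lipschitz, non-affine equilibrium with
\[
c_i=\frac32+\frac{45}{8}\theta^2+\frac{16}{3}\,n+O(\theta^{-1/2}),\qquad i=1,2.
\]
It has a unique and globally attracting invariant law. It is an equilibrium both for the ergodic criterion and for the finer auxiliary criterion of \cite{SWXZ}. Thus stability does not determine the ergodic constants, even among first-order polynomial solutions.

We call these equilibria \emph{excited}, for the following reason. With one controller, the Cole-Hopf transform turns the HJB equation into the eigenvalue problem of a harmonic oscillator. Only the ground state gives a feedback, because the excited states have real zeros, which become poles. With two opposed players the corresponding singularities move off the real axis, and the excited states survive.

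The main contribution is Theorem \ref{thm:exist}, which proves this for fixed $n$ and large $\theta$ under an open condition on the parameters of the model. The two-player system is not linearized by a Cole-Hopf transform, so we work in Fourier variables, where the Hermite equation appears as a nondegenerate limit. Theorem \ref{thm:class} is the converse for balanced games: within the class of solutions considered, a bounded excess cost must be quantized.

A second contribution is Section \ref{sec:apps}. Every scalar tracking game with two distinct targets has arbitrarily many equilibria once the noise is small enough. A planar game with a strong linear externality has uncountably many. A variant in which both players pay for both efforts is solved exactly, with no large parameter.

Nonlinear Markov equilibria are well known in \emph{deterministic} games with one state variable; see Tsutsui and Mino \cite{TM90}, Rowat \cite{Row07}, and, for discontinuous strategies, Jaakkola and Wagener \cite{JW26}. The closest work is that of Bressan and Priuli \cite{BP06}. They study the discounted, noiseless form of our scalar system and find infinitely many solutions in some games with conflicting interests. The loss of hyperbolicity caused by such conflicts, which we use in Lemma \ref{lem:normal}, is due to Bressan and Shen \cite{BS04}.

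Noise often restores uniqueness \cite{FT18}, and ergodic LQG games have been studied through quadratic solutions \cite{BaP14,Red26,SWXZ}. Cardaliaguet and Rainer \cite{CR19} obtain many ergodic equilibria under noise by using strategies with memory. Wang \cite{Wang26} studies uniqueness in a two-player game with bounded terminal payoffs. We know of no earlier example of a smooth, stabilizing, non-affine solution of the ergodic HJB system of an LQG game with nondegenerate additive noise, nor of quantized ergodic constants. The use of complex poles \cite{TFH85}, the complex Cole-Hopf transform \cite{PS08}, and the spectrum of the complex oscillator \cite{Dav99} are classical in other settings.

Section \ref{sec:general} sets up the games and gives the verification result. Section \ref{sec:main} states and proves the two main theorems. Section \ref{sec:apps} contains the applications, and Section \ref{sec:conclusion} concludes.

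Throughout, $i\in\{1,2\}$ is a player, $j=3-i$, and $\I=\sqrt{-1}$. We write $\mu\phi=\int\phi\,d\mu$, and $\bW_2$ is the Wasserstein distance on $\mathcal P_2$. The Hermite polynomials $\He_n$ are monic and satisfy $\He_n''-x\He_n'+n\He_n=0$ and $\int_\R\He_n^2e^{-x^2/2}dx=\sqrt{2\pi}\,n!$.

\section{Ergodic Games and First-Order Polynomial Solutions}\label{sec:general}

\subsection{Problem Setup}

Consider the state process and the running costs
\begin{equation}\label{eq:X}
dX_t=(\alpha_{1,t}\mathbf e_1+\alpha_{2,t}\mathbf e_2)\,dt+\sigma\,dW_t,\qquad
\ell_i(x,a)=L_i(x)+\tfrac12a_i^2+\tfrac\rho2a_j^2,
\end{equation}
where $L_i$ is a polynomial of degree at most two. We use two models.
\begin{itemize}
\item In the \emph{planar} model, $X_t\in\R^2$, the $\mathbf e_i$ are the unit vectors, and $\sigma=1$. These are the dynamics of the examples in \cite{SWXZ}.
\item In the \emph{scalar} model, $X_t\in\R$, $\mathbf e_1=\mathbf e_2=1$, and $\sigma=\sqrt2$.
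\end{itemize}
As in \cite{SWXZ}, we take $\rho=0$, except in Section \ref{sec:exact}, where $\rho=1$.

Let $\mu_t=\mathcal L(X_t)$. A control $\alpha_t=\bar\alpha(\mu_t,X_t)$ is \emph{admissible} if \eqref{eq:X} has a unique square integrable solution and $\mathcal L(X_t,\alpha_t)$ converges in $\bW_2$. The ergodic and auxiliary criteria are
\[
\hat J_i(\alpha)=\lim_{T\to\infty}\frac1T\,\E\int_0^T\ell_i(X_t,\alpha_t)\,dt,\qquad
J_i(\mu_0,\alpha)=\lim_{T\to\infty}\E\int_0^T\big(\ell_i(X_t,\alpha_t)-\hat c_i\big)dt,
\]
where $\hat c_i=\hat J_i(\alpha^*)$ for the equilibrium $\alpha^*$ under consideration. An admissible $\alpha^*$ is a Nash equilibrium for a criterion if no player can lower it by an admissible change of that player's own feedback. Deviations may depend on the law.

\subsection{Master equations and verification}

Let $\mathcal H_i(x,p,P,a)=p\cdot(a_1\mathbf e_1+a_2\mathbf e_2)+\frac{\sigma^2}2\mathrm{Tr}\,P+\ell_i(x,a)$. The Master equations are
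\begin{equation}\label{eq:master}
\int\min_{a_i\in\R}\mathcal H_i\Big(x,D_x\frac{\delta v_i}{\delta\mu},D_{xx}\frac{\delta v_i}{\delta\mu},\big(a_i,\bar\alpha_j^*(\mu,x)\big)\Big)\mu(dx)=c_i,\qquad i=1,2,
\end{equation}
where $\bar\alpha_i^*$ is the minimizer. If $v_i(\mu)=\mu\phi_i$, then $\bar\alpha_i^*=-\mathbf e_i\cdot D\phi_i$. Testing with Dirac measures shows that \eqref{eq:master} is then equivalent to
\begin{equation}\label{eq:HJB}
\mathcal H_i\big(x,D\phi_i(x),D^2\phi_i(x),\bar\alpha^*(x)\big)=c_i\quad\text{for all }x,\qquad i=1,2.
\end{equation}
Neither the criteria nor \eqref{eq:master} change if $L_i(x)$ is replaced by the mean-field cost $\gamma\,\mu L_i+(1-\gamma)L_i(x)$.

\begin{definition}
A solution is \emph{stabilizing} if the state under $\bar\alpha^*$ has an invariant law $\mu_\infty^*$ such that $\mu_t\to\mu_\infty^*$ in $\bW_2$ for every $\mu_0\in\mathcal P_2$.
\end{definition}

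The next lemma is the form of \cite[Theorem 1]{SWXZ} that we need. We include a proof that covers both models and both values of $\rho$.

\begin{lemma}\label{lem:ver}
Let $\phi_1,\phi_2\in C^2$ have bounded Hessians and solve \eqref{eq:HJB}. Suppose the closed-loop drift is $\mathsf Ax$ plus a bounded function, where all eigenvalues of $\mathsf A$ have negative real part. Then the solution is stabilizing, and $\mu_\infty^*$ has full support. Moreover, $\alpha^*$ is a Nash equilibrium for both criteria, with
\[
\hat c_i=c_i,\qquad J_i(\mu_0,\alpha^*)=v_i(\mu_0)-v_i(\mu_\infty^*).
\]
\end{lemma}

\begin{proof}
The drift is Lipschitz and the noise is nondegenerate, so the closed-loop semigroup $P_t$ is strong Feller. By Girsanov's theorem its transition laws are equivalent to Lebesgue measure. The state stays within a bounded distance of the Ornstein-Uhlenbeck process with drift $\mathsf Ax$, so $\{|X_t|^2\}_{t\ge0}$ is uniformly integrable. The Krylov-Bogoliubov and Doob theorems \cite{DZ96} give a unique invariant law, of full support, which attracts all initial laws. By uniform integrability the convergence holds in $\bW_2$. Since $\bar\alpha^*$ is Lipschitz, $\alpha^*$ is admissible.

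Let player $i$ deviate admissibly, and put $u_t=\alpha_{i,t}-\bar\alpha_i^*(X_t)$. We may assume $\E\int_0^Tu_t^2dt<\infty$ for all $T$, since otherwise both criteria are infinite. It\^o's formula and \eqref{eq:HJB} give
\[
\E\int_0^T(\ell_i-c_i)\,dt=v_i(\mu_0)-v_i(\mu_T)+\frac12\,\E\int_0^Tu_t^2\,dt .
\]
By admissibility $\mu_T\to\mu_\infty$ in $\bW_2$ for some $\mu_\infty$, so $v_i(\mu_T)\to v_i(\mu_\infty)$. This proves the claims about $\hat J_i$.

If $\E\int_0^\infty u_t^2dt=\infty$, then $J_i=\infty$. Otherwise Gronwall's inequality gives, for each $s>0$,
\[
\bW_2^2(\mu_{T+s},\mu_TP_s)\le C_s\,\E\int_T^{T+s}u_t^2\,dt\to0\qquad(T\to\infty).
\]
Hence $\mu_\infty$ is invariant for $P_s$, so $\mu_\infty=\mu^*_\infty$ and $J_i\ge v_i(\mu_0)-v_i(\mu_\infty^*)$. Equality holds for $u=0$.
\end{proof}

We also recall a standard fact. If a non-explosive diffusion on $\R$ with generator $\partial_y^2+b(y)\partial_y$ has an invariant probability, then that probability has density proportional to
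\begin{equation}\label{eq:speed}
\exp\int_0^yb(u)\,du .
\end{equation}

\section{Excited Equilibria in Linear Quadratic Games}\label{sec:main}

\subsection{The affine equilibrium and the main results}

Fix $q_i,l_i\in\R$, and let $F_i(y)=\frac12q_iy^2+\theta l_iy$, where $\theta>0$ is a parameter. We treat the two models together:
\begin{align*}
\text{planar:}\quad&y=x_1+x_2,&&L_i=\tfrac12\kappa^2x_i^2+F_i(y),&&\kappa>0,\quad q_i\ge0;\\
\text{scalar:}\quad&y=x,&&L_i=F_i(y),&&\kappa=0,\quad q_i>0.
\end{align*}

\begin{definition}
A solution $v_i=\mu\phi_i$ is \emph{reduced} if $\phi_i=\frac\kappa2x_i^2+\int_0^yp_i$, where $p=(p_1,p_2)$ is $C^1$ with bounded derivative.
\end{definition}

In the scalar model these are, up to additive constants, all first-order polynomial solutions with bounded Hessian. For reduced solutions, substitution turns \eqref{eq:HJB} into
\begin{equation}\label{eq:p}
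p_i'=(\kappa y+p_1+p_2)p_i-\tfrac12p_i^2-F_i(y)+c_i-\tfrac\kappa2,\qquad i=1,2.
\end{equation}
The feedback is $\bar\alpha_i^*=-\kappa x_i-p_i(y)$. Under it, $y$ follows the diffusion with generator $\partial_y^2-(\kappa y+p_1+p_2)\partial_y$.

The function $\Lambda\mapsto\sqrt{\Lambda^2-q_1}+\sqrt{\Lambda^2-q_2}-\Lambda$ is strictly increasing and unbounded on $[\max_i\sqrt{q_i},\infty)$, and it starts below $\kappa$. Let $\Lambda$ be the point where it equals $\kappa$, and put $k_i=\Lambda-\sqrt{\Lambda^2-q_i}$. Then
\begin{equation}\label{eq:riccati}
k_i(2\Lambda-k_i)=q_i,\qquad \Lambda=\kappa+k_1+k_2,
\end{equation}
and $0\le k_i<\Lambda$. Define $\bar y,\beta_1,\beta_2$ by the uniquely solvable linear system
\[
(\Lambda-k_i)\beta_i=q_i\bar y+l_i,\qquad \kappa\bar y+\beta_1+\beta_2=0 .
\]
Comparing coefficients shows that \eqref{eq:p} has the affine solution
\[
p_i^{(0)}(y)=k_i(y-\theta\bar y)+\theta\beta_i,\qquad
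c_i^{(0)}=\tfrac\kappa2+k_i+\tfrac12\theta^2\beta_i^2+F_i(\theta\bar y).
\]
Thus $\beta_i$ measures the pull of player $i$ at the rest point $\theta\bar y$. Put
\[
b_i=|\beta_i|,\qquad h=\frac{k_1b_2+k_2b_1}{2\Lambda}.
\]

\begin{assumption}\label{asm}
$\beta_1\beta_2<0$ and $2h^2<b_1b_2$.
\end{assumption}

We call the game \emph{balanced} if, in addition, $k_1b_2=k_2b_1$.

\begin{remark}\label{rem:asm}
Assumption \ref{asm} is an open condition and does not involve $\theta$. Since $2h\le\max_ib_i$, it holds whenever $-2<\beta_1/\beta_2<-\frac12$. In the scalar model $\beta_1=-\beta_2$, so it only requires $\beta_1\ne0$. Symmetric games, with $q_1=q_2$ and $l_1=-l_2\neq0$, satisfy it and are balanced.
\end{remark}

Define
\begin{equation}\label{eq:omega}
A_1=\begin{bmatrix}\Lambda&k_1\\k_2&\Lambda\end{bmatrix},\qquad
A_0=\begin{bmatrix}0&\beta_1\\\beta_2&0\end{bmatrix},\qquad
\omega=\frac{8}{3(b_1+b_2-2h)}\,A_1\begin{bmatrix}b_1-h\\b_2-h\end{bmatrix}.
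\end{equation}
Both entries of $\omega$ are positive. Indeed $2h<b_1+b_2$, and
\[
\Lambda(b_i-h)+k_i(b_j-h)\ge\Lambda b_i+k_ib_j-2\Lambda h=(\Lambda-k_j)b_i>0.
\]

\begin{theorem}\label{thm:exist}
Let Assumption \ref{asm} hold, and fix an integer $n\ge1$. There is a constant $C_n$ such that, for all sufficiently large $\theta$, the Master equations have a stabilizing reduced solution $(p^{(n)},c^{(n)})$ with the following properties.
\begin{description}
\item[(i)] The difference $p^{(n)}-p^{(0)}$ is real-analytic, is bounded by $C_n/\theta$, tends to zero at infinity, and is not identically zero. In particular, the feedback is not affine.
\item[(ii)] $|c^{(n)}-c^{(0)}-n\omega|\le C_n\theta^{-1/2}$.
\item[(iii)] The feedback is a Nash equilibrium for both criteria. Its ergodic constants are $c^{(n)}$, and its auxiliary values are $v_i(\mu_0)-v_i(\mu_\infty^*)$.
\end{description}
\end{theorem}

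\begin{theorem}\label{thm:class}
Let Assumption \ref{asm} hold, let the game be balanced, and fix $K>0$. For all sufficiently large $\theta$, every stabilizing reduced solution with $|c-c^{(0)}|\le K$ equals $(p^{(n)},c^{(n)})$ for some integer $0\le n\le K/|\omega|$.
\end{theorem}

In the game \eqref{eq:intro} we have $\kappa=k_i=1$, $\Lambda=3$ and $b_1=b_2$, so $\omega=(\frac{16}3,\frac{16}3)^\top$.

\subsection{A normal form}

Put $\zeta=y-\theta\bar y$, $w=p-p^{(0)}$ and $\delta=c-c^{(0)}$. Then \eqref{eq:p} becomes
\begin{equation}\label{eq:w}
w'=(\zeta A_1+\theta A_0)w+Q(w,w)+\delta,
\end{equation}
where $Q$ is the symmetric bilinear map with $Q(w,w)_i=\frac12w_i^2+w_1w_2$. From here through Proposition \ref{prop:w} we use only $\Lambda>0$, $k_i\ge0$ and Assumption \ref{asm}. Real linear and bilinear maps are extended complex-linearly to $\C^2$.

\begin{lemma}\label{lem:normal}
The matrix $A_1$ is invertible. Put $M=A_1^{-1}$ and $R=MQ$. The matrix $-MA_0$ has an eigenvalue $\zeta_0$ with $\im\zeta_0>0$, and an eigenvector $r$ for $\zeta_0$ with the following properties. Write vectors as $v=v^+r+v^-\bar r$, and give $\C^2$ the inner product in which $r,\bar r$ are orthonormal.
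\begin{description}
\item[(i)] There is $m_0>0$ with $\re\langle Mv,v\rangle\ge m_0|v|^2$. In the balanced case $M$ is Hermitian.
\item[(ii)] Put $m=(Mr)^+$ and $\chi=R(r,r)^+$. Then $\re m\ge m_0$, $\chi\ne0$, and $2A_1\re\big(\frac m\chi r\big)=\omega$.
\end{description}
\end{lemma}

\begin{proof}
Let $\eta=(k_1b_2-k_2b_1)^2/(4b_1b_2)$. By Assumption \ref{asm},
\begin{equation}\label{eq:eta}
\eta+k_1k_2=\frac{\Lambda^2h^2}{b_1b_2}<\frac{\Lambda^2}2 .
\end{equation}
In particular $\det A_1=\Lambda^2-k_1k_2>0$. The polynomial
\[
\det(\zeta A_1+A_0)=(\Lambda^2-k_1k_2)\zeta^2-(k_1\beta_2+k_2\beta_1)\zeta+b_1b_2
\]
has discriminant $4b_1b_2(\eta+k_1k_2-\Lambda^2)<0$. Its root $\zeta_0$ in the upper half-plane satisfies
\[
\Big(\frac{\re\zeta_0}{\im\zeta_0}\Big)^2=\frac{\eta}{\Lambda^2-\eta-k_1k_2}\le\frac{2\eta}{\Lambda^2}.
\]
The number $\tau=(k_1\zeta_0+\beta_1)/(\Lambda\zeta_0)$ is not real, and
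\begin{equation}\label{eq:tau}
\zeta_0A_1+A_0=\Lambda\zeta_0\begin{bmatrix}1&\tau\\1/\tau&1\end{bmatrix}.
\end{equation}
We take $r=(\tau,-1)^\top$.

(i) Since $A_1$ is real with trace $2\Lambda$, its matrix in the basis $r,\bar r$ is
\[
\begin{bmatrix}\Lambda+\I\nu_1&\nu_2\\\bar\nu_2&\Lambda-\I\nu_1\end{bmatrix},\qquad \nu_1\in\R,\ \nu_2\in\C .
\]
In this basis $A_0=-A_1\,\mathrm{diag}(\zeta_0,\bar\zeta_0)$. As $A_0$ has trace zero, $\nu_1=\Lambda\re\zeta_0/\im\zeta_0$, so $\nu_1^2\le2\eta$. The determinant of $A_1$ gives $|\nu_2|^2=\nu_1^2+k_1k_2$, which is less than $\Lambda^2$ by \eqref{eq:eta}. So $A_1$ has positive definite Hermitian part, and hence so does $M$. In the balanced case $\eta=\nu_1=0$.

(ii) The linear form $v\mapsto(Mv)^+$ vanishes on the range of \eqref{eq:tau}. It is therefore a nonzero multiple of $v\mapsto v_1-\tau v_2$. The latter form equals $2\tau$ at $r$, and $\frac32\tau(\tau-1)$ at $Q(r,r)$. Hence $\chi\ne0$ and $m/\chi=4/(3(\tau-1))$.

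Eliminating $\zeta_0$ from the off-diagonal entries of \eqref{eq:tau} gives $b_2\tau^2-2h\tau+b_1=0$. So $|\tau|^2=b_1/b_2$ and $\re\tau=h/b_2$, and therefore
\[
\re\frac{r}{\tau-1}=\frac{(b_1-h,\ b_2-h)^\top}{b_1+b_2-2h}.\qedhere
\]
\end{proof}

In the rest of this section we use the norm of Lemma \ref{lem:normal}, except that $|\delta|$ and $|\omega|$ remain Euclidean. Let
\[
\lambda=\theta\im\zeta_0,\qquad \Pi v=v^-\bar r,\qquad \Sigma=I-2\Pi .
\]
After translating $\zeta$ by $\theta\re\zeta_0$, equation \eqref{eq:w} reads
\begin{equation}\label{eq:normal}
Mw'=(\zeta-\I\lambda\Sigma)w+R(w,w)+M\delta .
\end{equation}
The operator $\I\Sigma$ is real.

\subsection{The equation in Fourier variables}

Fix $a>0$. Let $\cX$ and $\cY$ be the real Banach spaces of continuous maps $[0,\infty)\to\C^2$ with finite norms
\[
\|f\|_\cX=\sup_{s\ge0}(1+s)^{1/2}e^{-as}|f(s)|,\qquad \|f\|_\cY=\sup_{s\ge0}e^{-as}|f(s)| .
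\]
We assume $\lambda\ge2a+1$. Constants $C$ may depend on $a$ but not on $\lambda$. Define
\[
(f\star g)(s)=\int_0^sR\big(f(u),g(s-u)\big)du,\qquad
B_\lambda(f,g)(s)=\int_0^\infty e^{-2\lambda u}R\big(f(s+u),\overline{g(u)}\big)du .
\]
Since $\int_0^s(u(s-u))^{-1/2}du=\pi$, we have
\begin{equation}\label{eq:bil}
\|f\star g\|_\cY\le C\|f\|_\cX\|g\|_\cX,\qquad
\|B_\lambda(f,g)\|_\cY\le C\lambda^{-1}\|f\|_\cX\|g\|_\cX .
\end{equation}
For $\im z<-a$ put $\cT f(z)=\I\int_0^\infty e^{-\I zs}f(s)\,ds$. This transform is injective, and
\begin{equation}\label{eq:rules}
(\cT f)'=-\I\cT(sf),\qquad z\cT f=f(0)-\I\cT f',\qquad R(\cT f,\cT g)=\I\cT(f\star g).
\end{equation}

\begin{lemma}\label{lem:fourier}
Suppose $f\in\cX$ solves
\begin{equation}\label{eq:f}
f'=(sM+2\lambda\Pi)f+f\star f-2B_\lambda(f,f),\qquad s>0 .
\end{equation}
For real $\zeta$ put $U(\zeta)=\cT f(\zeta-\I\lambda)$. Then $w=U+\overline U$ is a real solution of \eqref{eq:normal} with $\delta=-2A_1\re f(0)$. Moreover $|w|+|w'|\le C\lambda^{-1}\|f\|_\cX$, and $w\to0$ at infinity.
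\end{lemma}

\begin{proof}
All transforms are evaluated at $z=\zeta-\I\lambda$. We have
\[
R(U,\overline U)=\int_0^\infty\!\!\int_0^\infty e^{-\I\zeta(s-u)-\lambda(s+u)}R\big(f(s),\overline{f(u)}\big)\,ds\,du .
\]
The region $s>u$ contributes $-\I\cT B_\lambda(f,f)$, and the region $s<u$ contributes its conjugate. Thus $R(w,w)=Z+\overline Z$, where $Z=\I\cT(f\star f-2B_\lambda(f,f))$. Since $\zeta-\I\lambda\Sigma=z+2\I\lambda\Pi$, the rules \eqref{eq:rules} give
\[
MU'-(\zeta-\I\lambda\Sigma)U-Z=-f(0)+\I\cT\big(f'-sMf-2\lambda\Pi f-f\star f+2B_\lambda(f,f)\big)=-f(0).
\]
Adding the conjugate identity yields \eqref{eq:normal}. The bounds follow from the definition of $\cT$, and the decay from the Riemann-Lebesgue lemma.
\end{proof}

The unknown constant $\delta$ does not appear in \eqref{eq:f}, and there is no boundary condition at $s=0$. We next invert the linear part.

By Lemma \ref{lem:normal}(i), solutions of $f'=(sM+2\lambda\Pi)f$ satisfy $(|f|^2)'\ge2m_0s|f|^2$. So nonzero solutions grow at least like $e^{m_0s^2/2}$, and the propagator satisfies $|\Phi(s,u)|\le e^{-m_0(u^2-s^2)/2}$ for $u\ge s$. For $g$ of exponential growth,
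\[
G_\lambda g(s)=-\int_s^\infty\Phi(s,u)g(u)\,du
\]
is therefore the only solution of exponential growth of $f'=(sM+2\lambda\Pi)f+g$. Let $G$ be the corresponding solution operator for the scalar equation $\varphi'=ms\varphi+g$. Put $G_\infty g=(Gg^+)\,r$.

\begin{lemma}\label{lem:G}
As operators from $\cY$ to $\cX$, $G_\infty$ is compact and $\|G_\lambda-G_\infty\|\le C\lambda^{-1/2}$.
\end{lemma}

\begin{proof}
We have $\int_0^\infty(1+u)e^{au-m_0su-m_0u^2/2}du\le C/(1+s)$. Hence, for $\epsilon\in\{0,\frac12\}$,
\begin{equation}\label{eq:gain}
|g(s)|\le(1+s)^\epsilon e^{as}\quad\Longrightarrow\quad|G_\lambda g(s)|\le C(1+s)^{\epsilon-1}e^{as},
\end{equation}
and the same holds for $G$. The image under $G_\infty$ of the unit ball of $\cY$ thus has uniformly small tails in $\cX$. By the differential equation it is locally equi-Lipschitz. The Arzel\`a-Ascoli theorem gives compactness.

Let $\|g\|_\cY\le1$ and $f=G_\lambda g$. Then $(f^-)'=(\bar ms+2\lambda)f^-+\tilde g$, where $\tilde g=s(Mr)^-f^++g^-$. By \eqref{eq:gain}, $|\tilde g|\le Ce^{as}$. Integrating from infinity gives
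\[
|f^-(s)|\le\frac{Ce^{as}}{s+\lambda}\le C\lambda^{-1/2}(1+s)^{-1/2}e^{as}.
\]
The equation for $f^+$ gives $f^+-Gg^+=(M\bar r)^+\,G(sf^-)$. Now apply \eqref{eq:gain} with $\epsilon=\frac12$.
\end{proof}

For $f\in\cX$, equation \eqref{eq:f} is equivalent to $\Psi_\lambda(f)=0$, where
\[
\Psi_\lambda(f)=f-G_\lambda\big(f\star f-2B_\lambda(f,f)\big).
\]
Put $\Psi_\infty(f)=f-G_\infty(f\star f)$. By \eqref{eq:bil} and Lemma \ref{lem:G},
\begin{equation}\label{eq:conv}
\Psi_\lambda-\Psi_\infty=O(\lambda^{-1/2})\quad\text{in $C^1$ on bounded subsets of }\cX .
\end{equation}
The limit equation can be solved completely. Let $\psi_n(z)=\He_n(z/\sqrt m)$, with zeros $z_{n,1},\dots,z_{n,n}$, and put
\[
\varphi_n(s)=-\frac m\chi\sum_{k=1}^ne^{\I z_{n,k}s},\qquad\text{so that}\qquad\cT\varphi_n=-\frac m\chi\,\frac{\psi_n'}{\psi_n}.
\]
In particular $\varphi_0=0$.

\begin{lemma}\label{lem:limit}
\begin{description}
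\item[(i)] Every zero of $\Psi_\infty$ in $\cX$ equals $\varphi_nr$ for some $n\ge0$.
\item[(ii)] If $a>|z_{n,k}|$ for all $k$, then $\varphi_nr$ is a zero of $\Psi_\infty$, and $D\Psi_\infty(\varphi_nr)$ is invertible.
\end{description}
\end{lemma}

\begin{proof}
The zeros of $\Psi_\infty$ are the functions $\varphi r\in\cX$ with $\varphi'=ms\varphi+\chi\,\varphi*\varphi$, where $*$ is convolution on $[0,\infty)$. For $P=\cT\varphi$ this equation is equivalent to
\[
mP'=zP+\chi P^2-\varphi(0).
\]
The substitution $P=-\frac m\chi\psi'/\psi$ turns it into
\begin{equation}\label{eq:hermite}
m\psi''-z\psi'+\nu\psi=0,\qquad \nu=-\chi\varphi(0)/m .
\end{equation}
Since $\psi_n$ solves \eqref{eq:hermite} with $\nu=n$, the first claim in (ii) follows.

Let $\Gamma$ be the line $\im z=-a-1$. The weight $\cN(z)=e^{-z^2/(2m)}$ has Gaussian decay on $\Gamma$, because $\re m>0$. Equation \eqref{eq:hermite} reads $m(\cN\psi')'=-\nu\cN\psi$.

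(i) The function $P$ is bounded on $\Gamma$. So $\psi=\exp(-\frac\chi m\int P)$ and $\psi'$ grow at most exponentially there. Integration by parts gives $(\nu-k)\int_\Gamma\cN\psi\psi_k\,dz=0$ for every $k\ge0$. If $\nu$ were not a nonnegative integer, all moments of $\cN\psi$ on $\Gamma$ would vanish. Its Fourier transform is entire, so this would force $\psi=0$. Hence $\nu=n$ for some $n$. The function $\cN(\psi'\psi_n-\psi\psi_n')$ is then constant and tends to zero. So $\psi$ is a multiple of $\psi_n$, and $\varphi=\varphi_n$.

(ii) By Lemma \ref{lem:G}, the derivative is the identity minus a compact operator. It suffices to prove that it is injective. An element of its kernel has the form $\varphi r$ with $\varphi'=ms\varphi+2\chi\,\varphi_n*\varphi$. The transform $P=\cT\varphi$ then satisfies $mP'=(z-2m\psi_n'/\psi_n)P-\varphi(0)$, that is,
\[
m(\cN\psi_n^2P)'=-\varphi(0)\,\cN\psi_n^2 .
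\]
The left side has integral zero over $\Gamma$. By Cauchy's theorem, $\int_\Gamma\cN\psi_n^2dz=\sqrt{2\pi m}\,n!\ne0$. Hence $\varphi(0)=0$. Then $\cN\psi_n^2P$ is constant and tends to zero, so $\varphi=0$.
\end{proof}

\begin{proposition}\label{prop:w}
Let $n\ge0$, and let $a>|z_{n,k}|$ for all $k$. There is a ball in $\cX$ centered at $\varphi_nr$ in which, for all large $\lambda$, $\Psi_\lambda$ has exactly one zero. This zero is within $O(\lambda^{-1/2})$ of $\varphi_nr$. It yields a real-analytic solution $w$ of \eqref{eq:w} on $\R$ with
\[
w(\pm\infty)=0,\qquad |w|+|w'|\le C/\theta,\qquad \delta=n\omega+O(\theta^{-1/2}).
\]
\end{proposition}

\begin{proof}
Let $S=D\Psi_\infty(\varphi_nr)^{-1}$. By \eqref{eq:conv}, for large $\lambda$ the map $f\mapsto f-S\Psi_\lambda(f)$ has Lipschitz constant at most $\frac12$ on a small fixed ball centered at $\varphi_nr$. It moves the center by $O(\lambda^{-1/2})$. The contraction principle gives the zero.

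Now apply Lemma \ref{lem:fourier}. Since $\varphi_n(0)=-nm/\chi$, Lemma \ref{lem:normal}(ii) gives the formula for $\delta$. The solution is analytic because \eqref{eq:w} is a polynomial differential equation.
\end{proof}

The norm of $\cX$ decreases as $a$ increases. So two admissible values of $a$ give the same zero when $\lambda$ is large.

\subsection{Proof of Theorem \ref{thm:exist}}

Take $w,\delta$ from Proposition \ref{prop:w}, and put $p^{(n)}=p^{(0)}+w$ and $c^{(n)}=c^{(0)}+\delta$. For large $\theta$ we have $\delta\ne0$, so $w\not\equiv0$ by \eqref{eq:w}. This proves (i) and (ii).

The closed-loop drift is $\mathsf Ax$ plus a bounded function. In the scalar model $\mathsf A=-\Lambda$. In the planar model $\mathsf A=-\kappa I-(k_1,k_2)^\top(1,1)$, whose eigenvalues are $-\kappa$ and $-\Lambda$. By Lemma \ref{lem:ver} the solution is stabilizing and (iii) holds. \qed

\subsection{Proof of Theorem \ref{thm:class}}

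Let $(p,c)$ be a stabilizing reduced solution with $|\delta|\le K$. We show that it comes from a zero of $\Psi_\lambda$ in a fixed bounded subset of $\cX$.

\emph{Step 1: decay on the real line.} Since $p'$ is bounded, so is $p(y)/y$ at infinity. Divide \eqref{eq:p} by $y^2$. Any limit point $\tilde k$ of $p(y)/y$ as $y\to+\infty$ then solves \eqref{eq:riccati}, with $\tilde\Lambda=\kappa+\tilde k_1+\tilde k_2$.

Suppose $\tilde\Lambda\ge0$. Then $q_i\ge0$ forces $\tilde k_i\ge0$, and hence $\tilde k_i\le\tilde\Lambda$. So $\tilde k_i=\tilde\Lambda-(\tilde\Lambda^2-q_i)^{1/2}$, which gives $\tilde\Lambda=\Lambda$ and $\tilde k=k$.

The values $\tilde\Lambda$ that occur form a compact interval. This interval is therefore either $\{\Lambda\}$ or a subset of $(-\infty,0)$. In the second case the density \eqref{eq:speed} of $y$ is not integrable, a contradiction. The same argument applies at $-\infty$, so $w=o(|\zeta|)$. Since $w'$ is bounded and $A_1$ is invertible, \eqref{eq:w} now gives $w=O(1/|\zeta|)$.

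\emph{Step 2: extension to a strip.} Put $D(\zeta)=\min_\pm|\zeta\pm\I\lambda|$. We claim that there are $a_0\ge2$ and $C$, depending on $K$ but not on $\lambda$, such that $w$ extends holomorphically to $|\im\zeta|<\lambda-a_0$ and satisfies $|w|\le C/D$ there.

Here we use that $M$ is Hermitian. Along a horizontal line, solutions of $Me'=(\zeta-\I\lambda\Sigma)e$ satisfy
\[
\langle Me,e\rangle'=2(\re\zeta)|e|^2 .
\]
Their propagator $\tilde\Phi$ is entire in both arguments. By the last identity, $|\tilde\Phi(\zeta,\zeta+u)|\le Ce^{-u}$ for $\re\zeta\ge-1$ and $u\ge0$, uniformly in $\lambda$ and $\im\zeta$.

Let $\mathcal S=\{\re\zeta>-1,\ |\im\zeta|<\lambda-a_0\}$. On $\mathcal S$ we have $D>a_0$, and $D(\zeta+u)\ge D(\zeta)/2$ for $u\ge0$. The function $w_0=-(\zeta-\I\lambda\Sigma)^{-1}M\delta$ satisfies $|w_0|\le C/D$ and $|w_0'|\le C/D^2$. On the set of holomorphic $e$ with $\sup_{\mathcal S}D|e|\le1$, consider the map
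\[
e\longmapsto-\int_0^\infty\tilde\Phi(\zeta,\zeta+u)\big[Q(w_0+e,w_0+e)-w_0'\big](\zeta+u)\,du .
\]
In the norm $\sup_{\mathcal S}D|e|$, its values and its Lipschitz constant are at most $C/a_0$, with $C$ independent of $a_0$. For large $a_0$ it therefore has a fixed point $e$. Then $\tilde w=w_0+e$ solves \eqref{eq:normal} on $\mathcal S$, and $|\tilde w|\le C/D$.

On the real axis the difference $\Delta=w-\tilde w$ tends to zero at $+\infty$. For large $\zeta$ it satisfies $\langle M\Delta,\Delta\rangle'\ge(2\zeta-1)|\Delta|^2\ge0$. So $\Delta$ vanishes for large $\zeta$, and hence on $(-1,\infty)$.

The function $-w(-\zeta)$ solves \eqref{eq:normal} with $\Sigma$ replaced by $-\Sigma$, so the same argument applies on the left half-strip. The two extensions agree on $(-1,1)$, and the claim follows.

\emph{Step 3: a bound in $\cX$.} Fix $a>a_0$ so large that $a>|z_{n,k}|$ whenever $n\le K/|\omega|$. Since $w$ is real and square integrable, there is an $f$ with
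\[
w(\zeta)=2\re\Big(\I\int_0^\infty e^{-\I\zeta s-\lambda s}f(s)\,ds\Big)\quad\text{in }L^2(\R).
\]
By Step 2, the $L^2$ norms of $w$ on the horizontal lines with $|\im\zeta|\le\lambda-a$ are at most $C$. The Paley-Wiener theorem gives $\|e^{-as}f\|_{L^2}\le C$. By the Cauchy-Schwarz inequality, $g=f\star f-2B_\lambda(f,f)$ is continuous and $\|g\|_\cY\le C$.

Take the Fourier transform of \eqref{eq:normal} and restrict it to $s>0$. As in Lemma \ref{lem:fourier}, this gives \eqref{eq:f} in the sense of distributions. So $f-G_\lambda g$ solves the homogeneous linear equation. Its product with $e^{-as}$ is square integrable, by \eqref{eq:gain}, so it vanishes. Thus $\|f\|_\cX\le C$ and $\Psi_\lambda(f)=0$. By Lemma \ref{lem:fourier}, $\delta=-2A_1\re f(0)$.

\emph{Step 4: compactness.} Suppose the theorem fails along a sequence $\theta\to\infty$. By Step 3 and \eqref{eq:conv}, the corresponding functions $f$ are bounded in $\cX$ and satisfy $f=G_\infty(f\star f)+o(1)$. Since $G_\infty$ is compact, a subsequence converges in $\cX$ to a zero of $\Psi_\infty$. By Lemma \ref{lem:limit} this zero is some $\varphi_nr$. Then $\delta\to n\omega$, so $n\le K/|\omega|$. By the uniqueness in Proposition \ref{prop:w}, the solutions in the subsequence eventually equal $(p^{(n)},c^{(n)})$. This is a contradiction. \qed

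\section{Linear Quadratic Applications}\label{sec:apps}

\subsection{Scalar tracking games with small noise}

\begin{corollary}\label{cor:noise}
Let $dZ_t=(u_{1,t}+u_{2,t})dt+\sqrt2\,\varepsilon\,dW_t$, with running costs $\frac12u_i^2+\frac12q_i(z-z_i)^2$, where $q_1,q_2>0$ and $z_1\ne z_2$. Let $k_i$ be defined as in Section \ref{sec:main} with $\kappa=0$, and fix $N$. For all small $\varepsilon>0$ the game has at least $N$ real-analytic, Lipschitz, stabilizing, non-affine equilibria for both criteria. In the $n$-th of them, the ergodic cost of player $i$ exceeds the affine one by
\[
\tfrac43\,n\,(2k_i+k_j)\,\varepsilon^2+O(\varepsilon^{5/2}).
\]
\end{corollary}

\begin{proof}
Divide the state and the controls by $\varepsilon$, and the costs by $\varepsilon^2$. Up to constants in the costs, this gives the scalar model with $\theta=1/\varepsilon$ and $l_i=-q_iz_i$. If $\beta_1=\beta_2=0$, then $z_1=\bar y=z_2$, which is excluded. So Assumption \ref{asm} holds by Remark \ref{rem:asm}. Since $b_1=b_2$, we have $\omega_i=\frac43(\Lambda+k_i)=\frac43(2k_i+k_j)$. Now apply Theorem \ref{thm:exist} for $n=1,\dots,N$.
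\end{proof}

\subsection{A planar game with uncountably many equilibria}

\begin{corollary}\label{cor:cont}
Consider the planar model with $L_i=\frac12x_i^2+\theta x_j$. Let $n\ge1$, and let $\xi\in\R^2$ satisfy $|\xi|^2=2$ and $\xi_1>0>\xi_2$. For all large $\theta$ there is a stabilizing equilibrium for both criteria of the form $\bar\alpha_i^*=-x_i-w_i(\xi\cdot x)/\xi_i$. Here $w$ is bounded, real-analytic and nonconstant, and
\[
c_i=\frac12+\frac{8n\,|\xi_i|}{3(|\xi_1|^3+|\xi_2|^3)}+O(\theta^{-1/2}).
\]
For every sufficiently large $\theta$ the game has uncountably many such equilibria.
\end{corollary}

\begin{proof}
Substitute $\phi_i=\frac12x_i^2+\theta x_j+\xi_i^{-2}\int_0^{\xi\cdot x}w_i$ into \eqref{eq:HJB}. The result is \eqref{eq:w} with
\[
\zeta=\xi\cdot x,\quad\Lambda=1,\quad k_i=0,\quad\beta_i=\xi_i^2/\xi_j,\quad\delta_i=\xi_i^2(c_i-\tfrac12).
\]
Assumption \ref{asm} holds with $h=0$, and $\omega_i=\frac83|\xi_i|^3/(|\xi_1|^3+|\xi_2|^3)$. Proposition \ref{prop:w} and Lemma \ref{lem:ver} give the first claim.

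For $n=1$, each $\xi$ has a finite threshold for $\theta$. Some integer therefore bounds the thresholds of uncountably many $\xi$. Since $w$ is nonconstant, different $\xi$ give different feedbacks.
\end{proof}

\subsection{A game with explicit solutions}\label{sec:exact}

We now let both players pay for both efforts. Take the scalar model with
\begin{equation}\label{eq:shared}
\ell_i=\tfrac12(a_1^2+a_2^2)+L_i(y),\qquad L_i(y)=\tfrac12q_i(y-z_i)^2,\quad q_i>0 .
\end{equation}
This is a variant of the setting of \cite{SWXZ}, where each cost contains only the player's own control. Any positive noise level reduces to $\sigma=\sqrt2$ by rescaling the targets $z_i$.

Define the complex potential
\[
V(y)=\frac{1-\I}{2}\big(L_1(y)+\I L_2(y)\big)=\Omega^2(y-y_*)^2+V(y_*),
\]
where
\[
\Omega^2=\frac{(1-\I)(q_1+\I q_2)}4,\quad\re\Omega>0,\qquad y_*=\frac{q_1z_1+\I q_2z_2}{q_1+\I q_2}.
\]
The Schwartz functions $u_n(y)=\He_n\big(\sqrt{2\Omega}\,(y-y_*)\big)e^{-\Omega(y-y_*)^2/2}$ satisfy
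\[
-u_n''+Vu_n=E_nu_n,\qquad E_n=V(y_*)+(2n+1)\Omega .
\]

\begin{proposition}\label{prop:exact}
In the game \eqref{eq:shared}, the stabilizing $C^2$ solutions of \eqref{eq:HJB}, up to additive constants, correspond one-to-one to the integers $n\ge0$ for which $u_n$ has no real zero. The correspondence is
\[
\bar\alpha_1^*+\I\bar\alpha_2^*=(1+\I)\frac{u_n'}{u_n},\qquad c_1+\I c_2=(1+\I)E_n,\qquad\mu_\infty^*(dy)\propto|u_n(y)|^2dy .
\]
Each of them is a Nash equilibrium for both criteria. Moreover:
\begin{description}
\item[(i)] if $q_1=q_2$ and $z_1=z_2$, only $n=0$ occurs;
\item[(ii)] if $q_1=q_2$ and $z_1\ne z_2$, every $n$ occurs;
\item[(iii)] if $q_1\ne q_2$, at least one of any two consecutive integers $n\ge 0$ occurs.
\end{description}
\end{proposition}

\begin{proof}
With $p_i=\phi_i'=-\bar\alpha_i^*$, the system \eqref{eq:HJB} is
\[
p_i'=\tfrac12p_i^2+p_1p_2-\tfrac12p_j^2-L_i+c_i,\qquad i=1,2.
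\]
Put $P=\frac{1-\I}2(p_1+\I p_2)$ and $E=\frac{1-\I}2(c_1+\I c_2)$. The system is equivalent to $P'=P^2-V+E$. Its global solutions are exactly the functions $P=-u'/u$, where $u$ solves $-u''+Vu=Eu$ and has no real zero. The closed-loop drift is $-(p_1+p_2)=2\re(u'/u)$. By \eqref{eq:speed}, a stabilizing solution has invariant density proportional to $|u|^2$. In particular $u\in L^2$.

The equation then shows that $u$ and $u'$ have polynomial growth, so $(E-E_k)\int uu_k\,dy=0$ for all $k$. If $E$ were none of the $E_k$, all moments of $ue^{-\Omega(y-y_*)^2/2}$ would vanish, forcing $u=0$. So $E=E_n$ for some $n$. The Wronskian of $u$ and $u_n$ is constant and tends to zero, so $u$ is a multiple of $u_n$.

Conversely, suppose $u_n$ has no real zero. Then $u_n'/u_n+\Omega y$ is a bounded rational function on $\R$ with bounded derivative, and Lemma \ref{lem:ver} applies.

The zeros of $u_n$ are the points $y_*+x/\sqrt{2\Omega}$, where $x$ runs over the zeros of $\He_n$, all of which are real. If $q_1=q_2$, then $\Omega>0$ and $\im y_*=(z_2-z_1)/2$. This gives (i) and (ii). If $q_1\ne q_2$, then $\sqrt{2\Omega}$ is not real, so exactly one real $x$ gives a real point. Consecutive Hermite polynomials have no common zero, which gives (iii).
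\end{proof}

\begin{example}
Let $L_1=(y+1)^2$ and $L_2=(y-1)^2$. The constants of the stabilizing solutions are exactly $c_1=c_2=3,5,7,\dots$. The first excited equilibrium is
\[
\bar\alpha_1^*=-y-1+\frac{y-1}{y^2+1},\qquad\bar\alpha_2^*=-y+1+\frac{y+1}{y^2+1}.
\]
Its invariant density is proportional to $(1+y^2)e^{-y^2}$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

A quadratic kernel does not capture all stabilizing first-order polynomial solutions of the Master equations. In the games studied here, a strong enough conflict produces further equilibria, indexed by the Hermite polynomials. They are worse for both players than the affine equilibrium, but neither stability nor the auxiliary criterion excludes them.

Several questions remain open. Theorem \ref{thm:exist} fixes $n$ before taking $\theta$ large. We do not know whether a scalar game with $\rho=0$ can have infinitely many excited equilibria at a fixed noise level, as happens for $\rho=1$. Theorem \ref{thm:class} is proved only for balanced games and reduced solutions. Finally, our construction does not apply to the specific examples of \cite[Sections 3.2 and 3.3]{SWXZ}, where both players have the same target. Whether those examples have stabilizing solutions with non-quadratic kernels is not settled here.

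\begin{thebibliography}{99}
\bibitem{BaP14} M. Bardi and F. S. Priuli, Linear-quadratic $N$-person and mean-field games with ergodic cost, \emph{SIAM J. Control Optim.} 52 (2014); arXiv:1401.1421.
\bibitem{BF95} A. Bensoussan and J. Frehse, Ergodic Bellman systems for stochastic games in arbitrary dimension, \emph{Proc. Roy. Soc. London A} 449 (1995).
\bibitem{BP06} A. Bressan and F. S. Priuli, Infinite horizon noncooperative differential games, \emph{J. Differential Equations} 227 (2006); arXiv:math/0505212.
\bibitem{BS04} A. Bressan and W. Shen, Semi-cooperative strategies for differential games, \emph{Internat. J. Game Theory} 32 (2004).
\bibitem{CR19} P. Cardaliaguet and C. Rainer, An example of multiple mean field limits in ergodic differential games, arXiv:1907.09785.
\bibitem{CF15} S. N. Cohen and V. Fedyashov, Nash equilibria for non zero-sum ergodic stochastic differential games, arXiv:1511.02716.
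\bibitem{DZ96} G. Da Prato and J. Zabczyk, \emph{Ergodicity for Infinite Dimensional Systems}, Cambridge University Press, 1996.
\bibitem{Dav99} E. B. Davies, Pseudo-spectra, the harmonic oscillator and complex resonances, \emph{Proc. Roy. Soc. London A} 455 (1999).
\bibitem{FT18} R. Foguen Tchuendom, Uniqueness for linear-quadratic mean field games with common noise, \emph{Dyn. Games Appl.} 8 (2018).
\bibitem{JW26} N. Jaakkola and F. Wagener, Markov-perfect equilibria in differential games, with an application to climate policy, \emph{Rev. Econom. Stud.}, accepted manuscript, 2026.
\bibitem{PS08} P. Pol\'a\v cik and V. \v Sver\'ak, Zeros of complex caloric functions and singularities of complex viscous Burgers equation, \emph{J. Reine Angew. Math.} 616 (2008).
\bibitem{Red26} D. F. Redaelli, Long-time and large-population limits of displacement monotone linear-quadratic Nash systems, arXiv:2609.31091.
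\bibitem{Row07} C. Rowat, Non-linear strategies in a linear quadratic differential game, \emph{J. Econom. Dynam. Control} 31 (2007), 3179--3202.
\bibitem{SWXZ} Q. Song, G. Wang, Z. Q. Xu and C. Zhu, Ergodic McKean-Vlasov games: verification theorems and linear-quadratic applications, arXiv:2505.01972.
\bibitem{TFH85} O. Thual, U. Frisch and M. H\'enon, Application of pole decomposition to an equation governing the dynamics of wrinkled flame fronts, \emph{J. Physique} 46 (1985).
\bibitem{TM90} S. Tsutsui and K. Mino, Nonlinear strategies in dynamic duopolistic competition with sticky prices, \emph{J. Econom. Theory} 52 (1990), 136--161.
\bibitem{Wang26} S. Wang, Universal existence and generic uniqueness for quadratic BSDE systems in a two-player stochastic differential game, arXiv:2609.29762.
\end{thebibliography}

\end{document}
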